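# Locally Differentially Private Minimum Finding and Rank Statistics Beyond Binary Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many users are needed for two basic tasks on ordered data under $\epsilon$-local differential privacy, with i.i.d. records, $\epsilon\le1$ and public randomness. First, suppose that at least a fraction $g(t)$ of the population lies within distance $t$ of the minimum, where $g$ is any non-decreasing function. Finding the minimum to within $\Delta$ with failure probability $\delta\le1/10$ takes $\epsilon^{-2}\sup_{t\ge\Delta}\ln(t/\Delta\delta)/g(t)^2$ users, up to a universal constant and a factor of 3 in the accuracy. Our mechanism is given $\Delta$ and $\delta$ but not $g$. On some tails, mechanisms that ask each user one threshold question need $\Omega(\log\log(1/\Delta))$ times as many users. Second, we classify the rank statistics of records with a fixed number of attributes in $\{1,\dots,B\}$. If a continuous functional of the copula is determined by its $k$-dimensional margins but not by smaller ones, $k\ge1$, then estimating it to a sufficiently small fixed accuracy takes $\Theta((\log B)^{2k/(2k+1)}/\epsilon^2)$ users. For Kendall's tau and Spearman's rho the exponent is $4/5$. Our mechanisms use one bit per user, and the matching lower bounds hold for fully interactive protocols.

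## 1 Introduction

Ages, incomes and scores are ordered data, and many questions about them concern their order. One may ask how small the smallest value is, or whether users who rank low in one attribute also rank low in another. Such questions are difficult under *local differential privacy* (LDP) (Warner, 1965; Duchi et al., 2013), because each record is randomized by its owner and the aggregator cannot sort.

Fukuchi et al. (2019) took up the first question. They showed that the minimum cannot be estimated consistently in the worst case. They therefore measured the difficulty of a distribution by *$\alpha$-fatness*, which asks for mass of order $t^\alpha$ within distance $t$ of the minimum. With $N$ users, their private binary search attains the error $(\epsilon^2N)^{-1/2\alpha}$ up to logarithmic factors. Aamand et al. (2025) later proved that noisy binary search is worst-case optimal for quantiles among sequential protocols. On a domain of size $B$, rank accuracy $\eta$ takes $\Theta(\log B/(\epsilon\eta)^2)$ users.

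These results leave two questions. The first is how the tail determines the cost when it is not a power law. The second is whether the data must be located at all. Fukuchi et al. motivate minimum finding as a step that precedes other analyses, and the cheapest earlier method we know for a rank correlation does begin by locating quantiles.

We answer both questions for i.i.d. records and $\epsilon\le1$. Both answers use the same device. By hashing, the aggregator can address the users who share a long prefix without learning that prefix. It can then read only the digits that it needs, or read several groups of digits at once.

Our contributions are the following.

**Minimum finding for an arbitrary tail.** We replace the exponent $\alpha$ by a function.

> **Definition 1 ($g$-fatness).** Let $g:(0,2]\to[0,1]$ be non-decreasing. A distribution function $F$ on $[-1,1]$, with minimum $x_{\min}=\inf\{x:F(x)>0\}$, is *$g$-fat* if $F(x_{\min}+t)\ge g(t)$ for all $t\in(0,2]$. We put
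> $$\Gamma(g,\Delta,\delta)=\sup_{\Delta\le t\le2}\frac{\ln(t/\Delta)+\ln(1/\delta)}{g(t)^2}.$$

For $\delta\le1/10$, we show that $O(\Gamma/\epsilon^2)$ users suffice for accuracy $\Delta$ with probability $1-\delta$, and that $\Gamma/5\epsilon^2$ are necessary for accuracy $\Delta/3$. One mechanism, given $\Delta$ and $\delta$, does this for every $g$.

**Suboptimality of threshold queries.** The quantity $\Gamma$ is the cost of the hardest single scale, whereas binary search pays for the scales one after another. We exhibit tails on which every mechanism that asks each user one threshold question loses a factor $\Omega(\log\log(1/\Delta))$.

**Ranks without locations.** Let records have a fixed number $d$ of attributes in $\{1,\dots,B\}$. We give a protocol that samples the complete ordering of $s$ independent records, up to total variation $\beta$, using $\mathrm{poly}(s/\beta)\,(\log B)^{2d/(2d+1)}/\epsilon^2$ users. For fixed $s$ and $\beta$, this is asymptotically fewer than are needed to find one median.

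**Classification of rank statistics.** Every continuous functional of the copula has a *degree* $k$, the number of attributes that must be examined jointly. For $k\ge1$ and a sufficiently small fixed accuracy, we prove that its sample complexity is $\Theta((\log B)^{2k/(2k+1)}/\epsilon^2)$. Thus none of these statistics requires locating the data, and none is free of the domain size.

The proofs are given in the appendix.

## 2 Preliminaries

The users hold i.i.d. records from an unknown distribution $P$. In each step of a protocol, the aggregator uses the past messages and public coins to select a user and a randomized rule. That user then broadcasts a message. The *transcript* consists of all public coins and messages, and takes countably many values.

**Definition 2.** A protocol is *$\epsilon$-LDP* if changing one record changes the probability of every transcript by a factor of at most $e^\epsilon$. It is *sequential* if no user speaks twice. Unrestricted protocols are called *fully interactive*.

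Throughout, $0<\epsilon\le1$. Randomized response keeps a sign with probability $e^\epsilon/(1+e^\epsilon)$ and flips it otherwise. This divides the mean of the sign by $\kappa=(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$. We use it through two known tools, the frequency oracle of Bassily and Smith (2015) and noisy binary search.

**Lemma 1 (Count).** *Let $\phi$ be a possibly randomized map from records to $\mathcal S\cup\{\bot\}$, with $\mathcal S$ finite, and let $p(s)=\Pr[\phi(x)=s]$. With $n$ users, one obtains estimates $\tilde p(s)$ for all $s\in\mathcal S$ such that*
$$\mathbb E|\tilde p(s)-p(s)|\le\kappa/\sqrt n,\qquad \Pr[|\tilde p(s)-p(s)|>\eta]\le2e^{-n\eta^2/2\kappa^2}.$$
*Hence $O(\log(|\mathcal S|/\beta)/(\epsilon\eta)^2)$ users make all errors at most $\eta$ with probability $1-\beta$.*

**Lemma 2 (Split).** *Let $A$ be a set of records, let $w$ map records to $\ell$-bit strings, and let $u,\eta>0$. With $O((\ell+\log(1/\beta))/(\epsilon\eta)^2)$ users, $\mathrm{Split}(A,w,u,\eta)$ returns a string $y$ such that, with probability $1-\beta$:*

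- *$P(A,\,w<y)\le u+\eta$;*
- *either $P(A,\,w\le y)\ge u-\eta$, or $y$ is the largest string.*

**Notations.** We write $[n]=\{1,\dots,n\}$ and order bit strings as binary integers. The *mass* of a set is its probability under $P$. Failure probabilities $\beta$ lie in $(0,1/4]$. The law of the transcript under $P$ is $\Pi_P$, and TV denotes total variation distance.

## 3 Problem Setup

We consider two tasks.

**(Minimum finding)** A record is a number in $[-1,1]$ with distribution function $F$. Given $\Delta\in(0,1]$ and $\delta\in(0,1/10]$, the aggregator seeks $\tilde x$ with $\Pr[|\tilde x-x_{\min}|>\Delta]\le\delta$. A *threshold mechanism* is a sequential protocol in which each user applies an $\epsilon$-private randomizer to one bit $\mathbf 1\{x\le q\}$. The threshold $q$ and the randomizer may be chosen adaptively.

**(Rank statistics)** A record is $(x^1,\dots,x^d,a)\in[B]^d\times\mathcal A$. The label $a$ lies in a fixed finite set, which may be a singleton. The *rank pattern* of $s$ records consists of their labels and their ordering, ties included, in each attribute.

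Let $F_j$ be the distribution function of $x^j$, and let $V^1,\dots,V^d$ be independent and uniform on $[0,1]$. Put
$$U^j=F_j(x^j-1)+V^j\big(F_j(x^j)-F_j(x^j-1)\big).$$
This is the population rank with ties broken at random, and it is uniformly distributed (Rüschendorf, 2009). The law $\mathsf C_P$ of $(U^1,\dots,U^d,a)$ is the *labelled copula* of $P$.

Let $\mathcal C$ be the set of all laws on $[0,1]^d\times\mathcal A$ under which each $U^j$ is uniform. We give it the uniform distance between the functions $(u,a_0)\mapsto\Pr[U\le u,\ a=a_0]$. These functions are 1-Lipschitz in each coordinate, so $\mathcal C$ is compact.

**Definition 3.** A *rank statistic* is a continuous function $T:\mathcal C\to\mathbb R$. The *$k$-margins* of $\mathsf C$ are the laws of $((U^j)_{j\in S},a)$ for $|S|=k$. The *degree* of $T$ is the least $k$ such that $T(\mathsf C)$ is determined by the $k$-margins of $\mathsf C$.

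The aggregator seeks to estimate $T(\mathsf C_P)$ to within $\eta$, with probability $2/3$, for every $P$. A statistic of degree 0 depends only on the label frequencies and is handled by Lemma 1.

## 4 Algorithm

Every call of a subroutine uses fresh users. If an algorithm would exceed a bound on size or users stated in its analysis, it stops and returns an arbitrary answer.

### 4.1 Signature trees

Let $A$ be a set of records, and let $w(x)$ be a string of $b$ blocks of $\ell$ bits each. Draw a public random function $h:\{0,1\}^\ell\to[R]$. A *node* of depth $i$ is a sequence $v\in[R]^i$. We identify it with the set of records in $A$ whose first $i$ blocks hash to $v$. Its children are its extensions by one symbol.

The *signature tree* with threshold $\tau$ is grown from the root, one level at a time. We Count the children of the current nodes to within $\tau/10$, and keep those whose estimate is at least $1.1\tau$.

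**Lemma 3.** *Suppose $P(A)\le G$ and $0<4\zeta\le\tau\le G$, and take $R=\lceil2b^2G^2/\beta\tau\zeta\rceil$. The construction uses $O(b\log(bG/\beta\zeta)/(\epsilon\tau)^2)$ users. With probability $1-\beta$, the following hold.*

1. *Every kept node other than the root has mass at least $\tau$. Every discarded child has mass less than $1.2\tau$.*
2. *Each kept node $v$ of depth $i$ has a true prefix $z(v)$ of $i$ blocks, which hashes to $v$ and extends the true prefix of its parent. Call a record an* impostor *if it lies in a kept node $v$ but does not begin with $z(v)$. The impostors have total mass at most $\zeta$.*

*Given these properties, one can* Read *the last block of any $z(v)$, with probability $1-\beta'$, using $O((\ell+\log(1/\beta'))/(\epsilon\tau)^2)$ users.*

The cost of the tree does not depend on $\ell$. The aggregator pays for digits only when it reads a block.

### 4.2 Minimum finding

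We cut the binary expansion of the minimum into segments whose lengths grow geometrically. If $\epsilon^2N$ is of order $\Gamma$, each segment can be learned with $O(N)$ users, but we cannot afford this once per segment. Algorithm 1 first identifies the users near the minimum by their signatures, which is much cheaper. Those users then divide the segments among themselves and report all of them at once.

Let $c_1,c_2$ be absolute constants fixed in the analysis, and set
$$\lambda=\lceil\log_2(1/\delta)\rceil+5,\qquad \gamma=\sqrt{c_1\lambda/\epsilon^2N},$$
$$\gamma_j=8^j\gamma,\qquad G_j=2^j\gamma_j,\qquad L_j=4\lambda\,64^j,\qquad \beta_j=2^{-\lambda-j}.$$
Let $K=\lceil\log_2(2/\Delta)\rceil$ and $\omega=2^{1-K}$, so that $\omega\in(\Delta/2,\Delta]$. Let $J\ge0$ be least with $L_J>K$.

Draw a public shift $\xi$ uniformly from $\{0,\dots,2^K-1\}$, and encode $x$ as the $L_J$-bit integer $\lfloor(x+1)/\omega\rfloor+\xi$. *Segment* $w_j(x)$ consists of the bits in positions $L_j,\dots,L_{j+1}-1$, where position 0 is the least significant.

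**Algorithm 1: Locally private minimum finding**

*Addressing.* Let $A_J$ be the set of all records. For $j=J-1,\dots,0$, perform steps 1–6, allowing failure probability $\beta_j$ for the subroutines of each step.

1. Set $y=\mathrm{Split}(A_{j+1},w_j,2G_j,G_j)$.
2. Count $A_{j+1}\cap\{w_j<y\}$ to within $\gamma_j/4$. If the estimate is below $\gamma_j/2$, put $A'=A_{j+1}\cap\{w_j=y\}$ and go to step 5.
3. Build the signature tree of $w_j$ on $A_{j+1}\cap\{w_j<y\}$, with $b=8^j$, $G=3G_j$, $\tau=\gamma_j/2$ and $\zeta=\gamma_j/100$.
4. Walk down from the root to depth $b$. At a node with several kept children, Read them all and move to the one with the smallest block. Let $A'$ be the final node.
5. Hash the bits in positions $L_j$ and above, by a fresh random function, into $\lceil20/\beta_j\rceil$ buckets. Count the buckets in $A'$ to within $\gamma_j/4$. Let $A_j$ be the part of $A'$ in the bucket with the largest estimate.
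6. Count $A_j$ to within $\gamma_j/10$, obtaining $\tilde p_j$.

*Simultaneous reporting.*

7. Take $\lceil c_2\lambda/(\epsilon\gamma)^2\rceil$ users. Independently for each $j<J$, a user in $A_j$ privately volunteers for segment $j$ with probability $\gamma_j/2\tilde p_j$. The user sets $\phi(x)=(j,w_j(x))$ for the smallest $j$ for which it volunteered, and $\phi(x)=\bot$ if there is none. Count $\phi$, and select for each $j$ the string with the largest estimate.

*Last digits.*

8. Let $I$ be the set of records that have the selected segments. Run Split on $I$ and the lowest $L_0$ bits, with $u=\gamma/2$, $\eta=\gamma/4$ and failure probability $\beta_0$. Return the left endpoint $\tilde x$ of the resulting grid cell.

### 4.3 Sampling a rank pattern

Comparing two records requires only the block in which they first differ. Algorithm 2 samples the nodes at which $s$ virtual records leave the signature trees, and reads only the blocks that separate those records.

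Let $m=\lceil\log_2B\rceil$ and $b=\lceil m^{1/(2d+1)}\rceil$. Write each attribute as $b$ blocks of $\ell=\lceil m/b\rceil$ bits. Put $\tau=\beta/(20ds^2)$, and let $n$ be as in Appendix B.2. To *normalize* a vector of estimates, we take its positive part and scale it to sum to one. If the positive part vanishes, we use the uniform law.

**Algorithm 2: Locally private sampling of a rank pattern**

1. For each attribute, build a signature tree on all records, with threshold $\tau$, $G=1$ and $\zeta=\tau/4$. A record's *exit node* is the deepest kept node that contains it. Its *type* consists of its $d$ exit nodes and its label.
2. Count the types with $n$ users, normalize, and draw $s$ types independently.
3. *Open* every node of depth less than $b$ that is an exit node of a drawn type or has at least two kept children. To open $v$, Read its kept children and run Split on the next block within $v$, with $\eta=\tau$ and $u=\tau,2\tau,\dots,\lfloor1/\tau\rfloor\tau$. The strings obtained divide $\{0,1\}^\ell$ into *cells*, namely those strings and the gaps that they leave.
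4. A record's *position* lists, for each attribute, the cell at its exit node that contains its next block. The entry is blank at depth $b$. For each distinct drawn type, Count the positions of the records of that type with $n$ users, and normalize. Draw a position for each of the $s$ virtual records.
5. To compare two virtual records in an attribute, take the lowest common ancestor $v$ of their exit nodes. If $v$ has depth $b$, declare a tie. Otherwise $v$ is open. A record that exits at $v$ has a cell there, given by its position. A record that continues to a child of $v$ is given the block read from that child. Order the two records by these cells, and stop if the cells coincide.

There are $O(b^d)$ types, so steps 2 and 4 cost about $b^{2d}$ users. Step 3 costs about $m/b$. Our choice of $b$ balances the two.

## 5 Analyses

**Upper bound and privacy of Algorithm 1.** The guarantee holds for every tail at once.

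**Theorem 1.** *Algorithm 1 is sequential and $\epsilon$-LDP. There is a universal constant $c_0$ with the following property. If $F$ is $g$-fat and $\epsilon^2N\ge c_0\,\Gamma(g,\Delta,\delta)$, then $|\tilde x-x_{\min}|\le\Delta$ with probability at least $1-\delta$.*

The algorithm does not use $g$, so we may take $g(t)=F(x_{\min}+t)$, the actual tail of the data.

**Lower bounds for minimum finding.** Knowing $g$ would not help, and neither would full interaction.

**Theorem 2.** *Suppose that a fully interactive $\epsilon$-LDP protocol has error at most $\Delta/3$ with probability at least $1-\delta$ for every $g$-fat $F$. Then $\epsilon^2N\ge\Gamma(g,\Delta,\delta)/5$.*

An $\alpha$-fat tail corresponds to $g(t)=C\min\{t,t_0\}^\alpha$. For fixed parameters and small $\Delta$, this gives $\Gamma\asymp\Delta^{-2\alpha}\ln(1/\delta)$. The theorems also cover tails that are not power laws, such as $e^{-1/t}$, and tails with any number of jumps. On the following tail, all scales are equally hard.

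**Theorem 3.** *Let $g_\Delta(t)^2=\log_2(2\max\{t,\Delta\}/\Delta)/\log_2(4/\Delta)$. As $\Delta\to0$, Algorithm 1 attains accuracy $\Delta$ with probability $9/10$ on all $g_\Delta$-fat distributions using $O(\log(1/\Delta)/\epsilon^2)$ users. Every threshold mechanism with this guarantee needs $\Omega(\log(1/\Delta)\log\log(1/\Delta)/\epsilon^2)$ users.*

**Upper bound and privacy of Algorithm 2.** Any procedure that sees only the ranks and labels of a sample can be run under LDP at a cost sublinear in $\log B$.

**Theorem 4.** *Let $B,s\ge2$. Algorithm 2 is sequential and $\epsilon$-LDP. For every $P$, the law of its output is within total variation $\beta$ of the law of the rank pattern of $s$ independent records. It uses at most*
$$C\,(s/\beta)^C\,(\log B)^{2d/(2d+1)}/\epsilon^2$$
*users, where $C$ depends only on $d$ and $|\mathcal A|$.*

**Classification of rank statistics.** These exponents are optimal, and they are the only ones that occur.

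**Theorem 5.** *Let $T$ be a rank statistic of degree $k\ge1$. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$ and all sufficiently large $B$, the least number of users needed to estimate $T(\mathsf C_P)$ to within $\eta$ is*
$$\Theta\!\left(\frac{(\log B)^{2k/(2k+1)}}{\epsilon^2}\right).$$
*The constants depend only on $T$ and $\eta$. The upper bound is attained by a sequential protocol, and the lower bound holds for fully interactive protocols.*

Kendall's tau and Spearman's rho have degree 2, which gives the exponent $4/5$. The proof shows that this many users are already needed to decide whether Kendall's tau is $1/2$ or $-1/2$. For fixed $q\in(0,1)$ and $d\ge2$, the fraction of users who rank in the lowest $q$-fraction of all $d$ attributes has degree $d$.

The lower bound has a short explanation. We place the data at log-uniform distances on both sides of a hidden point. A protocol learns $O(\epsilon^2N)$ bits about that point. With those bits, a query can tell left from right in $k$ attributes jointly only with bias $O((\epsilon^2N/\log B)^k)$. Detecting this bias requires $(\epsilon^2N)^{2k+1}\gtrsim(\log B)^{2k}$.

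## 6 Related Work

Private binary search was used for quantiles by Gaboardi et al. (2019) and for the minimum by Fukuchi et al. (2019). The latter mechanism needs no target accuracy and controls the mean absolute error, so Theorem 1 does not replace it in those respects. Aamand et al. (2025) build on the noisy binary search of Karp and Kleinberg (2007) and Gretta and Price (2024). Applied to a $g$-fat distribution, their approach costs $O(\log(1/\Delta)/(\epsilon g(\Delta))^2)$ users at constant confidence. On the tail of Theorem 3, this exceeds the optimum by a factor of order $\log(1/\Delta)$. Rohde and Steinberger (2020) relate LDP rates to a total variation modulus, with the endpoint of a uniform distribution as an example. Liu et al. (2026) obtain sharp rates for distribution and quantile functions over smooth classes.

Bell et al. (2020) initiated the study of pairwise statistics under LDP, including AUC and Kendall's tau. Ghazi et al. (2023) gave a non-interactive protocol for Kendall's tau with mean squared error $O(\log^5B/\epsilon^2N)$, and lower bounds for non-interactive protocols. They also gave an interactive protocol whose error is free of $B$ once $N$ exceeds a polynomial in $\log B/\epsilon$. At constant accuracy, locating quantiles first costs $O(\log B/\epsilon^2)$ users. The strongest interactive lower bound that we know to follow from earlier work has order $\log\log B$. It comes from the reduction of Joseph et al. (2020) and the communication complexity of greater-than (Braverman and Weinstein, 2016). Theorem 5 improves both bounds. Gopalan et al. (2025) study a different model, in which each of two parties knows its own distribution.

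Several of our ingredients have earlier sources. Comparing numbers through hashed prefixes goes back to Nisan (1993), and prefix trees are standard for private heavy hitters (Bassily et al., 2017). Step 7 of Algorithm 1 is in the spirit of superposition coding (Cover, 1972). Joseph et al. (2019) and Duchi and Rogers (2019) used the product form of transcripts for fully interactive lower bounds. Our Lemma 4 combines it with the multiplicative systems of Azuma (1967). The kernel $1/t$ in Lemma 5 is related to the Hilbert matrix, which Srinivasan and Yehudayoff (2023) used to compute the discrepancy of greater-than.

## 7 Conclusion

For i.i.d. records and $\epsilon\le1$, we characterized the cost of finding the minimum to a prescribed accuracy for every tail. We also determined how the cost of every continuous rank statistic depends on the domain size at small fixed accuracy. In both problems, addressing users by signatures is provably better than locating them by binary search.

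Our results concern sample size. We have not optimized constants or running time, and we report no experiments. We do not know whether Theorem 1 holds for the mean absolute error, without a target accuracy, or for the median. The sharp dependence on $\eta$ in Theorem 5 is also left open.

## Appendix A. Analyses of the Subroutines

**Proof of Lemma 1.** Give user $i$ a public uniformly random function $\chi_i:\mathcal S\to\{\pm1\}$. The user applies randomized response to $\chi_i(\phi(x_i))$, or to a uniform sign if $\phi(x_i)=\bot$. Call the result $z_i$. The variables $\kappa\chi_i(s)z_i$ are i.i.d., have mean $p(s)$, and are bounded by $\kappa$. Let $\tilde p(s)$ be their average, and apply the variance bound and Hoeffding's inequality. ∎

**Proof of Lemma 2.** We use Theorem 1.1 of Gretta and Price (2024) in the following form. Suppose that $M$ coins have non-decreasing head probabilities $p_i$ that cross $1/2$, and let $\eta'<1/4$. Then $O((\log M+\log(1/\beta))/\eta'^2)$ adaptive flips find, with probability $1-\beta$, an index $i$ such that $[p_i,p_{i+1}]$ meets $(1/2-\eta',1/2+\eta')$.

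If $u\ge1$ or $\eta\ge1$, return the largest string. Otherwise put $f(y)=P(A,\,w<y)$ for $0\le y<2^\ell$, and $f(2^\ell)=1$. To flip coin $y$, a fresh user applies randomized response to $+1$ if the event defining $f(y)$ holds, and to a uniform sign otherwise. For $y=2^\ell$ the user always takes $+1$.

On receiving $z$, the aggregator declares heads with probability $\frac12+\frac14(z-u/\kappa)$. Coin $y$ therefore has head probability $\frac12+(f(y)-u)/4\kappa$. Taking $\eta'=\eta/4\kappa$ gives $f(y)<u+\eta$ and $f(y+1)>u-\eta$. ∎

**Proof of Lemma 3.** Allow failure probability $\beta/2b$ at each level. While the estimates are accurate, a level has at most $G/\tau$ kept nodes and at most $RG/\tau$ candidates. Lemma 1 then gives the cost and property 1.

Say that two records of $A$ *collide* if, in some block, they differ but have the same hash. Let $Z$ be the $P\otimes P$ mass of the colliding pairs. Since $\mathbb EZ\le bG^2/R$, we have $Z\le\tau\zeta/b$ with probability $1-\beta/2$.

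Consider a node $v$ of depth $i$ and mass at least $\tau$. Let $z(v)$ be its most probable prefix of $i$ blocks, and let $r(v)$ be the mass of its records with another prefix. Two records in $v$ with different prefixes collide, and such pairs have mass at least $P(v)r(v)\ge\tau r(v)$. Nodes of equal depth are disjoint, so their values $r(v)$ sum to at most $Z/\tau\le\zeta/b$. Summing over depths bounds the mass of the impostors by $\zeta$.

The records of $v$ that begin with $z(v)$ have mass at least $\tau-\zeta>\zeta$. One of them is therefore not an impostor, and so $z(v)$ extends the true prefix of the parent.

To Read $v$, Count the $i$th block within $v$ to within $\tau/5$ and take the largest estimate. The correct block has mass at least $3\tau/4$, and every other block has mass at most $\tau/4$. ∎

## Appendix B. Analyses of Algorithms 1 and 2

### B.1 Utility of Algorithm 1

**Proof of the accuracy in Theorem 1.** Since $\lambda=O(\ln(1/\delta))$, taking $c_0$ to be a large multiple of $c_1$ ensures that
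$$F(x_{\min}+t)^2\ge\gamma^2\big(1+\log_2(t/\Delta)/\lambda\big)\qquad(\Delta\le t\le2).\tag{1}$$
Let $I_j$ be the set of records whose encoding agrees with that of $x_{\min}$ in all positions $L_j$ and above. Put $w_j^*=w_j(x_{\min})$.

*The shift.* For $j<J$ we have $L_j\le K$, so the lowest $L_j$ bits of the encoding of $x_{\min}$ are uniform. Except with probability $2^{-L_j/2}\le\beta_j$, the set $I_j$ therefore contains every record in $[x_{\min},x_{\min}+t_j]$, where $t_j=2^{L_j/2}\omega\le2$. Since $\log_2(t_j/\Delta)\ge L_j/2-1\ge\lambda64^j$, inequality (1) gives
$$P(I_j)\ge\gamma_j.\tag{2}$$
We assume (2) and the success of all subroutines, and add up the failure probabilities at the end.

*Addressing.* We show by downward induction that
$$I_j\subseteq A_j,\qquad P(A_j\setminus I_j)\le\gamma_j/1000.\tag{3}$$
This is trivial for $j=J$. Assume it for $j+1$, and call the records of $A_{j+1}\setminus I_{j+1}$ *outsiders*. Their mass is less than $\gamma_j/100$. Almost every record of $I_{j+1}$ has $w_j\ge w_j^*$, with equality exactly on $I_j$.

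Step 1 gives $P(A_{j+1},\,w_j<y)\le3G_j$. It also gives $y\ge w_j^*$, since otherwise only outsiders would have $w_j\le y$, and their mass is below $G_j$.

The mass counted in step 2 is at most $\gamma_j/100$ if $y=w_j^*$, and at least $\gamma_j$ otherwise. Step 2 therefore skips to step 5 exactly when $y=w_j^*$.

Suppose that $y>w_j^*$. Every node that contains $I_j$ has mass at least $2\tau$, so it is kept. Its true prefix is a prefix of $w_j^*$, because $P(I_j)>\zeta$.

Now take a kept sibling of such a node. Its true prefix is carried by mass at least $\tau-\zeta$, which exceeds the mass of the outsiders. It is thus carried by a positive mass of records in $I_{j+1}$, and so its last block is larger than the corresponding block of $w_j^*$. Hence the walk in step 4 follows $w_j^*$. The siblings that it passes are disjoint, so there are at most $3G_j/\tau=6\cdot2^j$ of them. The walk makes at most $12\cdot2^j$ reads.

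In both cases $I_j\subseteq A'$, and $A'\setminus I_j$ consists of outsiders and impostors. Its mass is at most $\gamma_j/50$. Step 5 therefore selects the bucket of $I_j$. Every record outside $I_j$ falls into that bucket with probability at most $\beta_j/20$. By Markov's inequality, (3) holds except with probability $\beta_j$.

*Simultaneous reporting.* By (2) and (3), $\tilde p_j/P(A_j)\in[0.9,1.1]$. The volunteering probability is thus below one, and the volunteers for segment $j$ have mass between $\gamma_j/2.2$ and $\gamma_j/1.8$. The volunteers for smaller indices have total mass at most $\sum_{i<j}\gamma_i/1.8\le0.08\gamma_j$. It follows that
$$\Pr[\phi=(j,w_j^*)]\ge\frac{\gamma_j}{2.2}-\frac{\gamma_j}{1000}-0.08\gamma_j\ge0.37\gamma_j,$$
whereas $\Pr[\phi=(j,w)]\le\gamma_j/1000$ for every $w\ne w_j^*$.

Segment $j$ has $252\lambda64^j$ bits. By Lemma 1, the probability that some estimate for this segment errs by more than $\gamma_j/8$ is at most
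$$2^{252\lambda64^j}\cdot2\exp(-c_2\lambda64^j/1152).$$
This is at most $\beta_j$ for a large absolute constant $c_2$. So step 7 recovers every $w_j^*$, and $I=I_0$.

*Last digits.* No mass lies to the left of $I_0$. By Lemma 2, the cell found in step 8 is not to the left of the cell of $x_{\min}$, so $\tilde x\ge x_{\min}-\Delta$. Moreover $P(x<\tilde x)\le3\gamma/4<F(x_{\min}+\Delta)$ by (1). Hence $\tilde x\le x_{\min}+\Delta$.

*Failure probability and cost.* Each $j$ contributes nine events of probability at most $\beta_j$: the shift, steps 1–7, and the hash in step 5. Together with step 8, the failure probability is at most $19\cdot2^{-\lambda}\le\delta$.

In units of $(\epsilon\gamma_j)^{-2}$ users, the costs for a given $j$ are as follows.

| Step | Cost |
|---|---|
| 1 | $O(\lambda64^j/4^j)$ |
| 3 | $O(8^j(\lambda+j))$ |
| 4 | $O(2^j\cdot\lambda8^j)$ |
| 2, 5, 6 | $O(\lambda+j)$ |

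Their sum is $O(\lambda16^j)$ units, that is, $O(4^{-j}\lambda/(\epsilon\gamma)^2)$ users. Steps 7 and 8 use $O(\lambda/(\epsilon\gamma)^2)$ users. The total is $O(N/c_1)$, which is at most $N$ for a large absolute constant $c_1$. ∎

### B.2 Utility of Algorithm 2

**Proof of the accuracy and cost in Theorem 4.** Build each tree with failure probability $\beta/5d$, and condition on the conclusions of Lemma 3. Each tree has at most $2b/\tau$ nodes, and at most $1/\tau$ of them have two or more kept children. So there are at most $E=|\mathcal A|(2b/\tau)^d$ types, and at most $d(s+1/\tau)$ nodes are opened.

*Openings.* An opening makes at most $2/\tau$ calls and produces at most $5/\tau$ cells. Give each call failure probability $\beta\tau/(10d(s+1/\tau))$. Then all openings succeed except with probability $\beta/5$.

After a successful opening of $v$, every gap has mass at most $3\tau$ within $v$. Indeed, suppose that a gap occupies the cumulative masses from $f^-$ to $f^+>f^-+3\tau$. Some target $u$ then lies in $(f^-+\tau,f^+-\tau)$. Lemma 2 forces the corresponding output to lie in the gap, which is a contradiction.

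*Coupling.* For the analysis, imagine that every node is opened in advance, and that the law of the position is estimated in advance for every type. Each of these operations uses separate fresh users. The algorithm looks only at the results that it needs, so the law of its output is unchanged. The position is now defined for all records. Given the estimates, the $s$ draws are i.i.d.

Let $p(e)$ be the mass of type $e$, and let $p(e,\sigma)$ be the mass of type $e$ with position $\sigma$. If $p$ is a non-negative vector with sum $W>0$, the normalization of an estimate $\tilde p$ is within total variation $\|\tilde p-p\|_1/W$ of $p/W$. So the law of one draw is within total variation
$$\sum_e|\tilde p(e)-p(e)|+\sum_{e,\sigma}|\tilde p(e,\sigma)-p(e,\sigma)|$$
of the true law of the type and position. By Lemma 1, the mean of this quantity is at most $2E(5/\tau)^d\kappa/\sqrt n$. Take
$$n=\big\lceil\big(10sE(5/\tau)^d\kappa/\beta\big)^2\big\rceil.$$
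We can then couple the draws with records $X_1,\dots,X_s$ that are i.i.d. from $P$ and independent of the trees and openings. All types and positions agree except with probability $\beta/5$.

*Comparisons.* The probability that some $X_i$ is an impostor in some attribute is at most $sd\zeta\le\beta/5$. Suppose that none is. Consider two records whose exit nodes have lowest common ancestor $v$. Both records begin with $z(v)$. If $v$ has depth $b$, they are tied. Otherwise their next blocks lie in the cells assigned in step 5, so distinct cells give the correct order.

Distinct children of $v$ have distinct blocks. A record that exits at $v$ cannot have the block of a kept child. The two cells can therefore coincide only if both records exit at $v$.

Fix the first record, and suppose that the opening of its exit node succeeded. If its cell is a gap, that cell has mass at most $3\tau$ within $v$. If its cell is a single string, the records of $v$ with that next block all lie in one discarded child, which has mass less than $1.2\tau$. The probability that some pair is unresolved is thus at most $3\tau d\binom s2\le\beta/5$.

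The five failure probabilities sum to at most $\beta$.

*Cost.* Up to factors polynomial in $s/\beta$, the trees use $b\log(2b)/\epsilon^2$ users and the openings use $\ell/\epsilon^2$. Steps 2 and 4 use $b^{2d}/\epsilon^2$. Each of these is $O(m^{2d/(2d+1)}/\epsilon^2)$. ∎

**Proof of the upper bound in Theorem 5.** There is $\nu>0$ such that $|T(\mathsf C)-T(\mathsf C')|\le\eta$ whenever all $k$-margins of $\mathsf C$ and $\mathsf C'$ are within $2\nu$. Otherwise, compactness and continuity would give two copulas with equal $k$-margins and different values of $T$.

For each set $S$ of $k$ attributes, run Algorithm 2 on those attributes and the label, and break ties at random. Up to total variation $\beta$, this yields the ranks and labels of $s$ independent draws from the corresponding margin of $\mathsf C_P$.

Put $\nu'=\nu/(k+1)$. By the Vapnik–Chervonenkis inequality, we can choose $s$, independently of $B$ and $P$, so that the following holds with probability $1-\beta$. The empirical measure of the draws is accurate to within $\nu'$ on all lower orthants, with or without a specified label.

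On this event, each rank divided by $s$ is within $\nu'$ of the corresponding $U^j$. The empirical distribution function of these scaled ranks and the labels is then within $(k+1)\nu'=\nu$ of the margin.

Take $\beta=1/(6\binom dk)$, so that all margins are accurate with probability $2/3$. Return $T(\mathsf C')$ for any $\mathsf C'\in\mathcal C$ whose margins are within $\nu$ of the estimates. Theorem 4, with $k$ in place of $d$, bounds the number of users. ∎

### B.3 Privacy analysis

In both algorithms, a user speaks at most once and sends the randomized response of one sign. However that sign is computed, the probability of each message lies between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$. Both algorithms are therefore $\epsilon$-LDP on all inputs, including those on which they fail. This completes the proofs of Theorems 1 and 4.

## Appendix C. Proofs for Lower Bounds

### C.1 Fully interactive transcripts

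Collecting the factors contributed by each user shows that a transcript $\pi$ has probability $\prod_{i=1}^Nq_i(\pi,x_i)$. Here the probabilities of the public coins are absorbed into $q_1$. We discard the transcripts that are impossible for all data.

By privacy, each $q_i(\pi,\cdot)$ is positive, and its supremum is at most $e^\epsilon$ times its infimum. Write $Pq_i=\int q_i(\pi,x)\,dP(x)$. If the records are independent with laws $P_1,\dots,P_N$, then $\pi$ has probability $\prod_iP_iq_i$.

**Lemma 4.** *If $\mathrm{TV}(P,P')\le\rho$, then $\mathbb E_{\Pi_{P'}}(\Pi_P/\Pi_{P'})^2\le\exp(3N\epsilon^2\rho^2)$.*

*Proof.* Put $u_i=Pq_i/P'q_i-1$. Then $u_i^2\le\rho^2(e^\epsilon-1)^2\le3\epsilon^2\rho^2$, and $\Pi_P/\Pi_{P'}=\prod_i(1+u_i)$.

For each $S\subseteq[N]$, the product $\prod_{i\in S}(1+u_i)$ is the likelihood ratio obtained by giving law $P$ only to the users in $S$. Its mean under $\Pi_{P'}$ is therefore 1. By induction on $|S|$, the product $\prod_{i\in S}u_i$ has mean zero for every nonempty $S$. Hence
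$$\mathbb E\prod_i(1+u_i)^2\le\mathbb E\prod_i(1+3\epsilon^2\rho^2+2u_i)=(1+3\epsilon^2\rho^2)^N.\qquad∎$$

### C.2 Minimum finding

**Proof of Theorem 2.** Fix $t\in[\Delta,2]$ and a positive $\rho\in[g(t),1]$. For $i=0,\dots,\lfloor t/\Delta\rfloor$, let $P_i$ put mass $\rho$ at $-1+i\Delta$ and the remaining mass at $-1+t$. Each $P_i$ is $g$-fat, and $\mathrm{TV}(P_i,P_0)\le\rho$.

Let $E_i$ be the event that the output is within $\Delta/3$ of $-1+i\Delta$. These events are disjoint. Lemma 4 and the Cauchy–Schwarz inequality give
$$(1-\delta)^2\le\Pi_{P_i}(E_i)^2\le e^{3N\epsilon^2\rho^2}\,\Pi_{P_0}(E_i).$$
Summing over $i\ge1$ yields $\lfloor t/\Delta\rfloor(1-\delta)^2\le\delta e^{3N\epsilon^2\rho^2}$. Since $\lfloor t/\Delta\rfloor\ge t/2\Delta$ and $\delta\le1/10$, we obtain
$$3N\epsilon^2\rho^2\ge\ln(t/\Delta)+0.6\ln(1/\delta).$$
Let $\rho$ decrease to $g(t)$, and take the supremum over $t$. ∎

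**Proof of Theorem 3.** Put $H=\log_2(4/\Delta)$. Then $\Gamma(g_\Delta,\Delta,1/10)=O(H)$, so Theorem 1 gives the upper bound.

For the lower bound, let $J$ be the largest integer with $4\Delta\,2^{4^J}\le2$, so that $J=\Theta(\log H)$. Identify an integer $z$ with the point $-1+4\Delta z$, and let $\theta$ be a uniform integer of $4^J$ bits. For $0\le j\le J$, let $l_j$ and $r_j$ be the smallest and largest integers that agree with $\theta$ outside its lowest $4^j$ bits. Put $r_{-1}=\theta$.

Define $F$ to be $0$ below $\theta$ and $1$ from $r_J$ on. On $[r_{j-1},r_j)$, let it equal $\rho_j=\min\{1,2^{j+1}/\sqrt H\}$. Points of that interval are within distance $4\Delta\,2^{4^j}$ of $\theta$, where $g_\Delta^2\le(4^j+3)/H$. So $F$ is $g_\Delta$-fat, and its minimum is $\theta$.

The intervals $[l_i,r_i)$ increase with $i$. Say that a threshold $q$ has *level* $i$ if $[l_i,r_i)$ is the first of them to contain $q$. In that case $F(q)\le\rho_i$. Let $N_i$ be the expected number of queries of level $i$, so that $\sum_iN_i\le N$.

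Fix $j\ge1$, and condition on $l_j$ and on the transcript before a query $q$. If $q\notin[l_j,r_j)$, then $F(q)$ is determined, and the answer carries no information about $\theta$. Otherwise, compare the law of the answer with its law when $F(q)=0$. The Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is at most $3\epsilon^2F(q)^2$. By the chain rule, the mutual information between $\theta$ and the transcript, given $l_j$, is at most $3\epsilon^2\sum_{i\le j}\rho_i^2N_i$.

The bits of $\theta$ in positions $4^{j-1},\dots,4^j-1$ are independent of $l_j$, and the mechanism recovers them with probability $9/10$. By Fano's inequality, the same information is at least $(2.7\cdot4^{j-1}-1)\ln2\ge4^{j-1}$. Therefore
$$H/48\le\epsilon^2\sum_{i\le j}4^{i-j}N_i.$$
Summing over $j=1,\dots,J$ gives $\epsilon^2N\ge JH/64$. ∎

### C.3 Rank statistics

Let $M\ge2$ and $H_M=\sum_{t\le M}1/t$. For $\theta\in\Theta=\{M+1,\dots,2M\}$, let $\mu_\theta^\pm$ be the law of $\theta\pm t$, where $t\in[M]$ has probability $1/(tH_M)$. Both laws are supported in $[3M]$, on opposite sides of $\theta$.

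**Lemma 5.** *Let $\iota$ be a fixed map from $[3M]^k$ to records, and let $|\rho|\le1$. Suppose that for each $\theta\in\Theta^k$ there are distributions $P_\theta^\pm$ such that $P_\theta^+-P_\theta^-$ is the image under $\iota$ of*
$$\rho\bigotimes_{j=1}^k\big(\mu^+_{\theta_j}-\mu^-_{\theta_j}\big).$$
*Then, for uniform $\theta$, every fully interactive $\epsilon$-LDP protocol satisfies*
$$\mathbb E_\theta\,\mathrm{TV}\big(\Pi_{P_\theta^+},\Pi_{P_\theta^-}\big)^2\le2e\,\epsilon^2N\left(\frac{12(2+3\epsilon^2N)}{\ln M}\right)^{2k}.$$

*Proof.* *An operator bound.* For a function $f$ on $[3M]$ and $\theta\in\Theta$, put
$$\mathcal Hf(\theta)=\int f\,d(\mu_\theta^+-\mu_\theta^-)=\frac1{H_M}\sum_{1\le|t|\le M}\frac{f(\theta+t)}t.$$
For $r\ge2$, the discrete Hilbert transform $f\mapsto\sum_{t\ne0}f(\cdot+t)/t$ has norm $\pi\cot(\pi/2r)\le2r$ on $\ell^r(\mathbb Z)$ (Bañuelos and Kwaśnicki, 2019).

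Extend $f$ by zero. On $\Theta$, the terms missing from our sum have $M<|t|<2M$, and they form a convolution with a kernel of $\ell^1$-norm at most 2. Passing to the uniform probability measures on $[3M]$ and $\Theta$ costs a further factor $3^{1/r}\le2$. So $\mathcal H$ has $L^r$ norm at most $2(2r+2)/H_M\le6r/\ln M$. Applying this in each coordinate gives
$$\|\mathcal H^{\otimes k}f\|_{L^r(\Theta^k)}\le(6r/\ln M)^k\,\|f\|_\infty.\tag{4}$$

*Reduction to one user.* Let $P_\theta=(P_\theta^++P_\theta^-)/2$ and $v_i=(P_\theta^+q_i-P_\theta^-q_i)/(2P_\theta q_i)$. Then $|v_i|\le1$ and $\Pi_{P_\theta^\pm}=\Pi_{P_\theta}\prod_i(1\pm v_i)$. The Hellinger affinity of the two transcript laws is
$$\mathbb E_{\Pi_{P_\theta}}\prod_i\sqrt{1-v_i^2}\ \ge\ 1-\sum_i\mathbb E_{\Pi_{P_\theta}}v_i^2.$$
The squared total variation is at most twice one minus the affinity. Hence
$$\mathrm{TV}\big(\Pi_{P_\theta^+},\Pi_{P_\theta^-}\big)^2\le2\sum_i\mathbb E_{\Pi_{P_\theta}}v_i^2.\tag{5}$$
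Define $f_i=q_i(\pi,\iota(\cdot))/\inf_xq_i(\pi,x)-1$. This function depends on $\pi$ but not on $\theta$, and $\|f_i\|_\infty\le e^\epsilon-1\le2\epsilon$. Since $\mathcal H$ annihilates constants, $|v_i|\le\frac12|\mathcal H^{\otimes k}f_i(\theta)|$.

*Change of measure.* Fix any distribution $P_*$, and put $W=\Pi_{P_\theta}/\Pi_{P_*}$. Below, expectations and norms refer to independent $\theta$ and $\pi\sim\Pi_{P_*}$. We have $\mathbb EW=1$, and Lemma 4 gives $\mathbb EW^2\le e^{3\epsilon^2N}$.

Let $p=2+3\epsilon^2N$ and $p'=p/(p-1)$. Jensen's inequality under the density $W$ gives $\mathbb EW^{p'}\le(\mathbb EW^2)^{p'-1}$. Thus $\|W\|_{p'}\le(\mathbb EW^2)^{1/p}\le e$. By Hölder's inequality and (4) with $r=2p$,
$$\mathbb E[Wv_i^2]\le\tfrac14\,\|W\|_{p'}\,\|\mathcal H^{\otimes k}f_i\|_{2p}^2\le e\,\epsilon^2(12p/\ln M)^{2k}.$$
Averaging (5) over $\theta$ completes the proof. ∎

**Proof of the lower bound in Theorem 5.** We first find a small change of a finite distribution that alters $T$. We then hide that change using Lemma 5.

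*Discretization.* Since $T$ has degree $k$, there are two copulas with equal $(k-1)$-margins and different values of $T$. Record their probabilities on a grid with $r$ equal intervals per attribute. This gives two distributions $c,c'$ on $[r]^d\times\mathcal A$ with equal $(k-1)$-margins.

The copulas $\mathsf C_c$ and $\mathsf C_{c'}$ agree with the original copulas at the grid points, so they converge to them as $r\to\infty$. Fix $r\ge2$ with $T(\mathsf C_c)\ne T(\mathsf C_{c'})$. By continuity, we may mix both distributions with a small amount of the uniform distribution. We can thus assume that all their entries are positive.

*Elementary moves.* Write $\mathbf e_i$ for unit vectors. An *$S$-move* is an array of the form
$$\bigotimes_{j\in S}(\mathbf e_{i_j+1}-\mathbf e_{i_j})\otimes\bigotimes_{j\notin S}\mathbf e_{i_j}\otimes\mathbf e_a.$$
We claim that $c'-c$ is a linear combination of $S$-moves with $|S|=k$.

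In each attribute, split $\mathbb R^r$ into the span of $\mathbf e_1$ and the vectors with sum zero. The latter are spanned by adjacent differences. This writes $c'-c$ as $\sum_SD_S$, where $D_S$ is a combination of $S$-moves.

To obtain $D_S$, one applies $v\mapsto(\sum_iv_i)\mathbf e_1$ in each attribute outside $S$. So $D_S$ depends only on the labelled $S$-margin of $c'-c$, and it vanishes when $|S|<k$. A move with $|S|>k$ is a signed sum of moves with $|S|=k$. This proves the claim.

Divide each term of the combination into $n$ equal parts, and add the parts to $c$ in cyclic order. The intermediate arrays have sum one and stay within $O(1/n)$ of the segment from $c$ to $c'$. For large $n$, they are therefore probability distributions. The value of $T$ changes at some step.

We obtain distributions $c^+$ and $c^-$ such that $c^+-c^-$ is $\rho$ times one $S$-move, with $|S|=k$ and $|\rho|\le1$, and
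$$\eta_0:=\tfrac13\big|T(\mathsf C_{c^+})-T(\mathsf C_{c^-})\big|>0.$$
All these choices depend only on $T$.

*Embedding.* Let $M=\lfloor(B-2r)/3\rfloor$ and $\theta\in\Theta^S$. To sample from $P_\theta^\pm$, draw a record from $c^\pm$. Leave its label and its attributes outside $S$ unchanged. Independently for each $j\in S$, replace the value $i$ of attribute $j$ as follows:

- if $i<i_j$, keep $i$;
- if $i=i_j$, use $r$ plus a draw from $\mu^-_{\theta_j}$;
- if $i=i_j+1$, use $r$ plus a draw from $\mu^+_{\theta_j}$;
- if $i>i_j+1$, use $r+3M+i$.

The new values lie in $[B]$ and respect the order of the old ones. Given the old record, the new ranks $U^j$ are independent and uniform on the same intervals as before. Hence $\mathsf C_{P_\theta^\pm}=\mathsf C_{c^\pm}$ for every $\theta$. Moreover, $P_\theta^+-P_\theta^-$ has the form required by Lemma 5.

A protocol with accuracy $\eta\le\eta_0$ distinguishes $P_\theta^+$ from $P_\theta^-$. Its two transcript laws therefore have total variation at least $1/3$ for every $\theta$. Lemma 5 gives
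$$\epsilon^2N\,(2+3\epsilon^2N)^{2k}\ge\frac{(\ln M)^{2k}}{18e\cdot12^{2k}}.$$
For large $B$, this implies $\epsilon^2N=\Omega((\log B)^{2k/(2k+1)})$. ∎

For Kendall's tau, one can take $r=2$, with $c^+$ uniform on $\{(1,1),(2,2)\}$ and $c^-$ uniform on $\{(1,2),(2,1)\}$. Their difference is half of one move, and their values of tau are $1/2$ and $-1/2$.
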